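# Optimality of T-Orthogonal Matrices for Regularized LS Reconstruction in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica calculations predict that a concatenation of $T$ random orthonormal bases outperforms the Gaussian ensemble when the sparsity of the source varies between blocks, even though neither the sensor nor the decoder knows which blocks are dense. We prove that no universal sensing matrix does better. Here universal means that the matrix must work for every ordering of the blocks and every choice of their sparsifying bases.

For every sparsity pattern and every compression rate $\alpha\le 1/T$, we determine the best $\ell_1$-recovery threshold over all matrices. It is given by a one-dimensional minimization, and the $T$-orthogonal ensemble attains it for all patterns at once. For non-uniform patterns, this ensemble is asymptotically the only optimal design, up to row operations.

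We also find the noise sensitivity of block-wise constrained least squares for an arbitrary matrix and arbitrary convex regularizers. No matrix improves on measuring the blocks separately with row-orthogonal matrices. The $T$-orthogonal ensemble attains this bound without knowing how the measurements should be divided. The proofs do not use the replica method.

## I. Introduction

Suppose that a sparse vector $x^0\in\mathbb R^N$ is to be estimated from
$$y=Ax^0+\sigma w,\tag{1}$$
where $A\in\mathbb R^{M\times N}$ is the sensing matrix and $w$ is noise. The most common regularized least-squares (LS) estimator is the LASSO,
$$\hat x\in\arg\min_x\Big\{\frac1{2\lambda}\|y-Ax\|^2+\|x\|_1\Big\}.\tag{2}$$
Its noise-free version, basis pursuit (BP), minimizes $\|x\|_1$ subject to $Ax=y$.

Let $x^0$ consist of $T$ blocks whose densities of non-zero entries differ and are unknown. A rotationally invariant matrix responds only to the average density. Vehkaperä, Kabashima and Chatterjee [1], [2] found that the $T$-orthogonal matrix $[O_1\cdots O_T]$, made of independent Haar matrices, profits from the non-uniformity. This paper determines how large such a profit can be and which matrices collect it.

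### A. Brief Literature Review

For Gaussian matrices, the recovery threshold of BP was found by Donoho and Tanner [3] and extended to general convex regularizers in [4]. The noisy problem was solved by message passing [5] and by Gordon's comparison inequality [6], [7].

Rigorous results now go well beyond independent entries. The low-noise error of row-orthogonal matrices was computed in [8], and replica formulas for rotationally invariant matrices were proved in [9]. Many structured matrices behave like their rotationally invariant counterparts [10], [11]. In particular, [11] shows that unions of mutually unbiased or Haar bases have the Gaussian threshold when the support is uniformly random. The choice of spectrum within the rotationally invariant class is studied in [12].

### B. Related Prior Work

The threshold of the $T$-orthogonal ensemble under non-uniform sparsity was predicted in [2]. The noisy case was treated in [1] and extended to other block constructions in [13]. These works use the replica method and compare a few specific ensembles.

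The closest rigorous result is due to McCoy and Tropp [14]. They consider randomly rotated components that pass through one common matrix, and they locate the threshold of a decoder that knows the value of the regularizer on each component. A known sparsity pattern can likewise be exploited through weights [15]. The decoder (2) has no such information, so any adaptation must come from the matrix.

Spatial coupling shows that matrix design can greatly help message passing, although it does not appear to help $\ell_1$-recovery [16]. For linear receivers, optimal matrices are known from CDMA [17]. We know of no earlier converse over all matrices for the problem of [1], [2].

### C. Contribution and Summary of Results

We consider all matrices $[B_1O_1\cdots B_TO_T]$, with no assumption on the $B_t$, and prove three results.

1. The $T$-orthogonal ensemble recovers a pattern when an explicit function $\Psi$ of it is less than $T\alpha$, where $\alpha=M/N$. When $\Psi>T\alpha$, every matrix fails on some ordering of the pattern, for every $\lambda$ (Proposition 1).
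2. A matrix that attains this threshold at a single non-uniform pattern is asymptotically $T$-orthogonal, up to row operations (Proposition 2).
3. For block-wise constrained LS, the noise sensitivities of every matrix solve $T$ trace equations. This identifies the best achievable trade-off between the blocks, and the $T$-orthogonal ensemble always lies on it (Proposition 3).

The main step is the converse in the first result. It finds the bad ordering by minimizing a determinant over block scalings and permutations together. Scaling by determinant minimization is a known device [18], [19]. The added ingredient is that minimizing also over permutations orders the scaling factors.

### D. Notation and Paper Outline

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $\|v\|_E$ for the length of the projection of $v$ on a subspace $E$. The blocks of a vector $v$ are $v_t$, and $Z$ is a standard Gaussian variable. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-Ce^{-cn}$, where $n$ is the block length. The positive constants $c,C$ never depend on $n$ or on the matrices $B_t$.

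Section II gives the model and two auxiliary lemmas. Section III contains the results for the LASSO. Section IV sketches the converse and treats general regularizers. The proofs are in the appendices.

## II. Problem Formulation and Methods

**Definition 1.** Fix $T\ge2$ and $\mu\in(0,1]$. Let $N=Tn$ and $M=\lfloor\mu n\rfloor$, so that $\alpha\to\mu/T$ as $n\to\infty$. A vector $x^0$ has *sparsity pattern* $\rho\in[0,1)^T$ if its block $x_t^0\in\mathbb R^n$ has $\lfloor\rho_tn\rfloor$ non-zero entries. Their positions and values are arbitrary. An *ordering* of $\rho$ is a permutation of its entries.

**Definition 2.** Let $B=[B_1\cdots B_T]$ with $B_t\in\mathbb R^{M\times n}$, and put $W_t=B_tB_t^{\mathsf T}$. The *ensemble generated by* $B$ is
$$A=[B_1O_1\ \cdots\ B_TO_T],\tag{3}$$
where the $O_t$ are independent $n\times n$ Haar orthogonal matrices. The *$T$-orthogonal setup* is the case $B_t=\sqrt{n/M}\,\Pi$ with $\Pi=[I_M\ 0]$. For $\mu=1$ it is the ensemble of [1], [2].

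**Remark 1.** If $B$ is allowed to be random, (3) contains every ensemble of [1]. It also contains Gaussian matrices with any block variance profile, including spatially coupled ones. Fixed block weights in the $\ell_1$-norm and fixed preconditioners can be absorbed into $B$.

The rotations in (3) express universality. Suppose that block $t$ of a signal is sparse in an orthonormal basis $U_t$ known only to the decoder. A sensor $B$ then gives the effective matrix $[B_1U_1\cdots B_TU_T]$. If it works for all bases, it must work for Haar distributed ones.

### A. The Threshold Function

For scalars $0\le\rho<r<1$, let $\theta>0$ be the unique solution of
$$r=\rho+(1-\rho)\,\mathsf E\min\{Z^2/\theta^2,1\},\tag{4}$$
and define
$$p(\rho,r)=1-(1-\rho)\Pr(|Z|<\theta),\qquad \omega=\frac{1-p}{\theta},\qquad \delta(\rho,r)=1-\frac{\omega^2}{r}.\tag{5}$$

These quantities describe an entry $V$ of an $\ell_1$-subgradient. With probability $\rho$, independently of $Z$, let $V=1$. Otherwise let $V$ be $Z/\theta$ clipped to $[-1,1]$. Then $\mathsf EV^2=r$ and $\mathsf EZV=\omega$, so $0<\delta<1$.

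For a sparsity pattern $\rho$, define
$$\Psi(\rho)=\inf_{\max_t\rho_t<r<1}\ \sum_{t=1}^T\delta(\rho_t,r).\tag{6}$$
All blocks share the same value of $r$.

### B. Removing the Haar Matrices

Fix a small $\eta>0$. Let $E_1,F_1,\dots,E_T,F_T$ be independent, uniformly random subspaces of $\mathbb R^n$ of dimension $\lfloor\eta n\rfloor$. Call a pair $(v,q)\in\mathbb R^N\times\mathbb R^N$ *admissible* if, for every $t$,
$$\|v_t\|=\|q_t\|,\qquad \|v_t\|_{E_t}^2+\|q_t\|_{F_t}^2\ge(1-\eta)\|v_t\|^2.\tag{7}$$
From now on, $o(1)$ denotes a term that vanishes when first $n\to\infty$ and then $\eta\to0$, uniformly in $B$.

**Lemma 1.** There are $c,C>0$, depending only on $T$ and $\eta$, such that for every compact $\Omega\subset\mathbb R^N\times\mathbb R^N$,
$$\Pr\{\exists(v,q)\in\Omega:\ q_t=O_tv_t\ \forall t\}\le C\Pr\{\Omega\text{ contains an admissible pair}\}+Ce^{-cn}.$$

**Lemma 2.** Let $\varphi:\mathbb R^N\to\mathbb R$ be 1-Lipschitz, and let the $g_t\sim\mathcal N(0,I_n/n)$ be independent. Then w.o.p., for all $e_t\in E_t$ with $\|e_t\|\le1$,
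$$\varphi(e_1,\dots,e_T)=\mathsf E\,\varphi(\|e_1\|g_1,\dots,\|e_T\|g_T)+o(1).$$
The constants and the error term are uniform in $\varphi$. The same holds for the $F_t$.

*Proof:* See Appendix D. Lemma 1 is derived from Gordon's inequality, and Lemma 2 is the usual Dvoretzky–Milman argument [20]. ∎

Two consequences will be used often. Let $0\preceq P\preceq I_N$, and write $\tau_t=n^{-1}\operatorname{tr}P_{tt}$ for the normalized traces of its diagonal blocks. Taking $\varphi=\|P^{1/2}\cdot\|$ gives, w.o.p.,
$$f^{\mathsf T}Pf=\sum_t\tau_t\|f_t\|^2+o(1)\|f\|^2\qquad\text{for all }f\in F_1\times\dots\times F_T.\tag{8}$$
If $P$ is a projector and the $\tau_t$ are bounded away from zero, then also
$$\sum_t\frac{\|q_t\|_{F_t}^2}{\tau_t}\le(1+o(1))\|q\|^2\qquad\text{for all }q\in\operatorname{range}P.\tag{9}$$
To see this, call the left side $S$, and let $f_t$ be the projection of $q_t/\tau_t$ on $F_t$. Then $S=\langle Pf,q\rangle$, while $\|Pf\|^2\le(1+o(1))S$ by (8). Now apply the Cauchy–Schwarz inequality.

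## III. Results for LASSO Reconstruction

### A. Analytical Results

The first result gives the threshold of the $T$-orthogonal setup and shows that it cannot be improved.

**Proposition 1.** Let $\rho$ be a sparsity pattern.

**(a)** Suppose that $\Psi(\rho)<\mu$. In the $T$-orthogonal setup, for each $x^0$ with pattern $\rho$, w.o.p.
$$\|x^0+z\|_1-\|x^0\|_1\ge\sqrt n\,\big(c\|z\|-\|Az\|\big)\qquad\text{for all }z\in\mathbb R^N.\tag{10}$$
On this event BP recovers $x^0$ exactly. Moreover, for all $\sigma\ge 0$, $w$ and $\lambda>0$, every solution of (2) satisfies
$$\|\hat x-x^0\|\le\frac{(\sigma\|w\|+\lambda\sqrt n)^2}{2c\lambda\sqrt n}.\tag{11}$$

**(b)** Suppose that $\Psi(\rho)>\mu$. For every $n$ and every $B\in\mathbb R^{M\times N}$, there is an ordering of $\rho$ with the following property. For each $x^0$ with that pattern, the matrix (3) satisfies w.o.p.
$$\operatorname{dist}\big(\operatorname{range}A^{\mathsf T},\ \partial\|x^0\|_1\big)\ge c\sqrt n.\tag{12}$$
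On this event, every solution of BP, and every solution of (2) for any $\sigma,w,\lambda$, is zero or has the wrong sign on at least $c^2n/4$ entries of the support of $x^0$.

*Proof:* See Appendices A and B. ∎

For standard Gaussian noise and $\lambda=\sigma$, (11) bounds the mean square error by a constant times $\sigma^2$, whatever the amplitudes of $x^0$. In case (b), the error is at least a constant times the smallest squared amplitude, however small the noise. Thus $\Psi=\mu$ is also the boundary, over all matrices, between finite and infinite worst-case LASSO error.

Call $\rho$ *universally recoverable* if some sequence of random $M\times N$ sensors makes the success probability of BP tend to one, uniformly over the bases $U_t$ of Remark 1, the orderings of $\rho$, and the vectors $x^0$.

**Corollary 1.** A pattern is universally recoverable if $\Psi(\rho)<\mu$, and it is not if $\Psi(\rho)>\mu$.

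*Proof:* The law of the $T$-orthogonal matrix is unaffected by the bases, and $\Psi$ is symmetric. This gives the first claim. For the second, draw the bases from the Haar measure and the ordering uniformly. Conditionally on the sensor, Proposition 1(b) gives a failure probability of at least $(1-Ce^{-cn})/T!$. ∎

The sensors in the converse may depend on the pattern $\rho$, up to its ordering. The $T$-orthogonal ensemble matches them all without using $\rho$.

To describe the optimal designs, define
$$\operatorname{Def}(B)=\inf_{L\in\mathbb R^{M\times M}}\ \max_t\ \frac1M\|LW_tL^{\mathsf T}-I_M\|_*.$$
This measures how far $B$ is, after row operations, from having orthonormal rows in every block. Any matrix with that property generates the $T$-orthogonal setup, up to scale.

**Proposition 2.** Let $\rho$ be a non-uniform pattern with $\Psi(\rho)=\mu$, and let $\varepsilon>0$. There is a $\kappa\in(0,1)$ such that, for the pattern $\kappa\rho$:

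- the $T$-orthogonal setup satisfies the conclusion of Proposition 1(a);
- every $B$ of rank $M$ with $\operatorname{Def}(B)\ge\varepsilon$ satisfies the conclusion of Proposition 1(b).

*Proof:* See Appendix B. ∎

### B. Examples

**Example 1 (uniform sparsity).** If all densities equal $\bar\rho$, then
$$\frac{\Psi}{T}=\inf_{\theta>0}\big\{\bar\rho(1+\theta^2)+(1-\bar\rho)\,\mathsf E(|Z|-\theta)_+^2\big\}.$$
Indeed, both sides equal one minus the largest squared correlation between $Z$ and a subgradient entry. This is the Donoho–Tanner curve.

**Example 2 (rotationally invariant matrices).** A rotationally invariant matrix of rank $M$ has the same row space distribution as a Gaussian one. For Gaussian $B$, the generalized eigenvalues of $(W_1,W_2)$ have a non-degenerate limit law [21]. A small value of $\operatorname{Def}(B)$ would force almost all of them close to one. By Proposition 2, these ensembles are therefore strictly suboptimal for every non-uniform shape of the pattern.

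**Example 3 (localized sparsity).** Let $\mu=1$ and $\rho=(T\bar\rho,0,\dots,0)$. Solving $\Psi=1$ numerically gives the following critical densities $\bar\rho$.

| $T$ | 2 | 4 | 5 |
|---|---|---|---|
| Rotationally invariant | 0.193 | 0.067 | 0.049 |
| Optimum over all matrices | 0.226 | 0.078 | 0.057 |

For $T=4,5$ these agree with the predictions in [2]. For $T=2$, that work imposes the extra condition $p(\rho_1,r_1)=p(\rho_2,r_2)=1/2$ and obtains the slightly larger value $0.2267$.

## IV. A Sketch of the Converse and an Extension

### A. Sketch of the Converse

BP can succeed only if the row space of $A$ contains a subgradient of the $\ell_1$-norm at $x^0$. Split the measurement budget as $\mu=\sum_tp_t$. Rescale block $t$ by $\sqrt{p_t\nu_t}$, choosing the $\nu_t$ so that the projector on the row space has normalized block traces $p_t$. Lemma 1 then gives a necessary condition for success,
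$$\sum_t\nu_tb_t\le0,$$
where $b_t$ measures how far block $t$ exceeds its share $p_t$. The matrix enters only through the weights $\nu_t$.

In the $T$-orthogonal setup all weights are equal. For any other matrix, some ordering makes $\nu_t$ increase with $p_t$. At a critical pattern, the blocks with larger $p_t$ are exactly those with $b_t>0$. Unequal weights can therefore only make the condition harder to meet.

### B. Noise Sensitivity with General Regularizers

Now give the decoder a convex regularizer $c_t$ for each block, and let it minimize $\|y-Ax\|$ subject to $c_t(x_t)\le c_t(x_t^0)$ for all $t$. This is the constrained form of block-wise weighted regularization, as in [14]. Let $w$ be standard Gaussian.

Let $\mathcal C_t$ be the closed descent cone of $c_t$ at $x_t^0$, and put $\mathcal C=\prod_t\mathcal C_t$. At low noise, the error divided by $\sigma$ is described by
$$\hat z\in\arg\min_{z\in\mathcal C}\|w-Az\|,\qquad s_t=\frac{\|\hat z_t\|^2}{n}.\tag{13}$$
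We call $s_t$ the *noise sensitivity* of block $t$. The problem is *$R$-stable* if $\ker A\cap\mathcal C=\{0\}$ and all minimizers have $\sum_ts_t\le R$. For polyhedral regularizers such as the $\ell_1$-norm, stability gives $\hat x=x^0+\sigma\hat z$ exactly for all small $\sigma$.

The statistical dimension of a cone is the mean squared length of the projection of a standard Gaussian vector on it [4]. Assume that the statistical dimension of $\mathcal C_t$, divided by $n$, tends to $d_t\in(0,1)$, and that $D=\sum_td_t<\mu$. For $\gamma\in[0,\infty)^T$, put
$$\tau_t(\gamma)=\frac{\gamma_t}{n}\operatorname{tr}\Big[W_t\Big(I_M+\sum_s\gamma_sW_s\Big)^{-1}\Big].\tag{14}$$

**Proposition 3.** Fix $R,\varepsilon>0$, and take any sequence of matrices with $\operatorname{tr}W_t\le n$. With probability tending to one, either (13) is not $R$-stable, or every minimizer satisfies (a) and (b).

**(a)** With $\gamma_t=s_t/(1-d_t)$, we have $|\tau_t(\gamma)-d_t|\le\varepsilon$ for all $t$.

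**(b)** There are $\mu_t>d_t$ with $\sum_t\mu_t\le\mu$ such that
$$s_t\ge\frac{d_t(1-d_t)}{1-d_t/\mu_t}-\varepsilon\qquad\text{for all }t.\tag{15}$$
Moreover,
$$\sum_t\frac{s_t}{1-d_t}\ge\frac{D}{1-D/\mu}-\varepsilon.\tag{16}$$

**(c)** For some $R$, the $T$-orthogonal setup is $R$-stable with probability tending to one. Uniformly over the minimizers, it satisfies
$$s_t\to\frac{d_t(1-d_t)}{1-D/\mu}\qquad\text{in probability}.\tag{17}$$

*Proof:* See Appendix C. ∎

The fraction in (15) is the noise sensitivity of block $t$ when it is measured alone by a row-orthogonal matrix with $\mu_tn$ rows [8]. Joint sensing thus never improves on a suitable division of the rows.

Formula (17) corresponds to the division $\mu_t=\mu d_t/D$ and gives equality in (16). The $T$-orthogonal ensemble realizes this division without knowing the $d_t$. No matrix with the same block powers can lower one of its sensitivities without raising another. If the $d_t$ are equal, it minimizes the total error.

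## V. Conclusions

The gain of concatenated orthonormal bases reported in [1], [2] is the largest that a universal sensing matrix can draw from an unknown sparsity pattern. One ensemble is optimal for all patterns, and it is essentially unique. With block-wise constraints, the same ensemble gives an optimal trade-off of noise sensitivities for all convex regularizers.

The results have three limits. They cover $\alpha\le1/T$, which includes the setting of [1], [2], and the best design at higher rates is open. They do not apply to matrices tailored to one known basis. Finally, they concern thresholds and low noise, so they are consistent with the observation in [1] that row-orthogonal matrices can be better for a fixed source at high noise.

## Appendix A: Analysis of the T-Orthogonal Setup

We prove Proposition 1(a). Let $K_t=n^{-1/2}\partial\|x_t^0\|_1$, a convex subset of the unit ball. Put $K=\prod_tK_t$ and $h(z)=\max_{v\in K}\langle v,z\rangle$.

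Choose $r$ so that the numbers $\delta_t=\delta(\rho_t,r)$ have sum less than $\mu$. Let $\theta_t,\omega_t$ be the corresponding values in (4) and (5). Choose $\delta_t'>\delta_t$ with $\sum_t\delta_t'=\mu$, and set
$$\beta=\tfrac12\min_t\big(\arcsin\sqrt{\delta_t'}-\arcsin\sqrt{\delta_t}\big),\qquad c=\sqrt r\,\sin^2(\beta/2).$$
We show that w.o.p. there is no admissible pair in
$$\Omega=\Big\{(z,q):\ \|z\|=\|q\|=1,\ \ h(z)+\sqrt r\,\Big\|\Pi\sum_tq_t\Big\|\le c\Big\}.$$

Let $(z,q)$ be admissible with $\|z\|=1$. Take unit vectors $e_t\in E_t$ and $f_t\in F_t$ along the projections of $z_t$ and $q_t$, choosing arbitrarily if a projection vanishes. For $z_t\ne0$, (7) gives
$$\angle(z_t,e_t)+\angle(q_t,f_t)\le\pi/2+o(1).\tag{18}$$

Let $v_t$ be the nearest point of $K_t$ to $e_t/\theta_t$. Both $\|v_t\|$ and $\|e_t/\theta_t-v_t\|$ are Lipschitz functions of $e_t$. Lemma 2 and the law of large numbers give $\|v_t\|^2=r+o(1)$ and $\langle v_t,e_t\rangle=\omega_t+o(1)$. Hence
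$$\angle(v_t,e_t)=\arcsin\sqrt{\delta_t}+o(1).\tag{19}$$

Apply (8) to the projector all of whose blocks equal $\Pi^{\mathsf T}\Pi/T$. By polarization, $\langle\Pi f_s,\Pi f_t\rangle=\mu\,1(s=t)+o(1)$. The vector $u=\mu^{-1}\sum_s\sqrt{\delta_s'}\,\Pi^{\mathsf T}\Pi f_s$ therefore satisfies
$$\|u\|=1+o(1),\qquad\angle(u,f_t)=\pi/2-\arcsin\sqrt{\delta_t'}+o(1).\tag{20}$$

By (18)–(20) and the triangle inequality for angles, $\angle(v_t,z_t)+\angle(u,q_t)\le\pi-\beta$ for small $\eta$ and large $n$. The two cosines then sum to at least $2\sin^2(\beta/2)$. Multiply by $\sqrt r\|z_t\|=\sqrt r\|q_t\|$ and sum over $t$. Since $\sum_t\|z_t\|\ge1$, we obtain
$$h(z)+\sqrt r\,\Big\|\Pi\sum_tq_t\Big\|\ge2c-o(1).$$
Thus $(z,q)\notin\Omega$.

By Lemma 1 and homogeneity, w.o.p. $h(z)+\|Az\|\ge c\|z\|$ for all $z$. Convexity gives $\|x^0+z\|_1-\|x^0\|_1\ge\sqrt n\,h(z)$, which proves (10) and exact recovery.

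For the LASSO, put $z=\hat x-x^0$ and compare the objective at $\hat x$ and at $x^0$. By (10),
$$c\lambda\sqrt n\,\|z\|\le(\sigma\|w\|+\lambda\sqrt n)\|Az\|-\tfrac12\|Az\|^2.$$
Maximizing the right side over $\|Az\|$ gives (11). ∎

## Appendix B: Analysis of an Arbitrary Matrix

For scalars $\rho\in[0,1)$ and $p\in(0,1)$, define
$$b(\rho,p)=\min_{0\le a\le1}\Big\{a^2+\rho(1-p)+(1-\rho)\,\mathsf E\min_{|s|\le1}\big[(1-p)s^2-2aZs\big]\Big\}.\tag{21}$$
This function is continuous in $\rho$. The inner minimum is non-positive, so
$$b(\rho,p)\ge b(\rho',p)+(\rho-\rho')(1-p)\qquad\text{for }\rho\ge\rho'.\tag{22}$$

### A. Choosing the Ordering

**Lemma 3.** Let all $W_t$ be positive definite, and let $p_t>0$ have sum $\mu$. There are an ordering of the $p_t$ and weights $\nu_t>0$, with $\max_t\nu_t=1$, such that $Y=\sum_tp_t\nu_tW_t$ satisfies
$$\operatorname{tr}(\nu_tW_tY^{-1})=M/\mu\qquad\text{for all }t.\tag{23}$$
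Moreover, for all $s,t$, the matrix $Y_{st}=Y-(p_s-p_t)(\nu_sW_s-\nu_tW_t)$ satisfies
$$(p_s-p_t)\ln\frac{\nu_s}{\nu_t}\ \ge\ -\frac\mu M\ln\det(Y^{-1}Y_{st})\ \ge\ 0.\tag{24}$$
Weights satisfying (23) alone exist for every ordering.

*Proof:* For a permutation $\pi$ and $\xi\in\mathbb R^T$, let
$$\Phi(\pi,\xi)=\frac1M\ln\det\sum_tp_{\pi(t)}e^{\xi_t}W_t-\frac1\mu\sum_tp_{\pi(t)}\xi_t.$$
Adding a constant to all $\xi_t$ leaves $\Phi$ unchanged. Positive definiteness gives
$$\Phi\ge\text{const}+\mu^{-1}\big(\min_tp_t\big)\big(\max_t\xi_t-\min_t\xi_t\big).$$
For each $\pi$, the minimum over $\xi$ is therefore attained, and we may take $\max_t\xi_t=0$. With $\nu_t=e^{\xi_t}$, the stationarity condition is (23).

Now minimize also over $\pi$, and relabel the $p_t$ accordingly. Exchanging $p_s$ and $p_t$ at fixed $\xi$ replaces $Y$ by the positive definite matrix $Y_{st}$. This cannot decrease $\Phi$, which is the first inequality in (24). By (23), $\operatorname{tr}(Y^{-1}Y_{st})=M$. The arithmetic–geometric mean inequality gives the second. ∎

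### B. A Sufficient Condition for Failure

**Lemma 4.** Fix a pattern $\rho$, numbers $p_t\in(0,1)$ with sum $\mu$, and $\beta>0$. Suppose that weights $\nu_t\in(0,1]$ satisfy (23) and
$$\sum_t\nu_t\,b(\rho_t,p_t)\ge\beta.$$
Then (12) holds w.o.p., with constants independent of $B$ and $\nu$.

*Proof:* Let $K$ be as in Appendix A. A vector $v$ lies in $\operatorname{range}A^{\mathsf T}$ exactly when $(O_tv_t)_t$ lies in $\operatorname{range}B^{\mathsf T}$. By Lemma 1, it suffices to exclude admissible pairs from
$$\Omega=\{(v,q):\ \operatorname{dist}(v,K)\le c,\ \ q\in\operatorname{range}B^{\mathsf T},\ \ \|q\|=\|v\|\}.$$

Let $P$ project on the row space of the matrix with blocks $\sqrt{p_t\nu_t}\,B_t$. By (23), its normalized block traces are $p_t+O(1/n)$. If $(v,q)\in\Omega$, the vector $(\sqrt{p_t\nu_t}\,q_t)_t$ lies in the range of $P$. So (9) gives
$$\sum_t\nu_t\|q_t\|_{F_t}^2\le\sum_t\nu_tp_t\|q_t\|^2+o(1).$$
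If the pair is admissible, it follows that
$$\sum_t\nu_t\big[(1-p_t)\|v_t\|^2-\|v_t\|_{E_t}^2\big]\le o(1).\tag{25}$$

We now bound each bracket from below. The function
$$\varphi_t(e)=\min_{v'\in K_t}\big[(1-p_t)\|v'\|^2-2\langle e,v'\rangle\big]$$
is 2-Lipschitz, and $a^2+\mathsf E\varphi_t(ag_t)$ equals the expression minimized in (21), up to $O(1/n)$. Take $v'\in K_t$, and let $e$ be its projection on $E_t$. By Lemma 2,
$$(1-p_t)\|v'\|^2-\|v'\|_{E_t}^2\ge\varphi_t(e)+\|e\|^2\ge b(\rho_t,p_t)-o(1).$$
Moving $v'$ by at most $c\le1$ changes the left side by at most $3c$. The left side of (25) is thus at least $\beta-3Tc-o(1)$. This is a contradiction when $c$ and $\eta$ are small and $n$ is large. ∎

### C. Critical Patterns

**Lemma 5.**

(i) For $\rho\ne0$, the map $\kappa\mapsto\Psi(\kappa\rho)$ is continuous on $(0,1]$ and tends to zero as $\kappa\to0$.

(ii) If $\Psi(\rho)=\mu$, then $\Psi(\kappa\rho)<\mu$ for all $\kappa\in(0,1)$. Moreover, there are $p_t\in(0,1)$ with sum $\mu$ such that the numbers $b_t=b(\rho_t,p_t)$ sum to zero, and both $p_t$ and $b_t/(1-p_t)$ are strictly increasing functions of $\rho_t$.

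*Proof:* We first record three facts about the scalar functions (4) and (5).

*Dependence on $r$.* Put $J=\mathsf E[Z^2;|Z|<\theta]$. Direct differentiation gives
$$\frac{\partial r}{\partial\theta}=-\frac{2(1-\rho)J}{\theta^3},\qquad\frac{\partial\omega}{\partial\theta}=-\frac{(1-\rho)J}{\theta^2}.$$
Hence $\partial\omega^2/\partial r=1-p$, and
$$r\,\frac{\partial\delta}{\partial r}=p-\delta.\tag{26}$$
The function $\delta$ extends continuously to $r=\rho>0$, where it equals $1$. It also extends continuously to $r=1$, where $p=1$ and $\delta=1-2(1-\rho)^2/\pi$. Finally, $\delta(0,r)\to0$ as $r\to0$.

*The value of $b$.* Let $p=p(\rho,r)$. The derivative in $a$ of the expression in (21) is
$$\frac{2a}{1-p}\Big[1-p-(1-\rho)\Pr\Big(|Z|<\frac{1-p}{a}\Big)\Big].$$
It changes from negative to positive at $a=\omega<1$. Therefore
$$b(\rho,p)=(1-p)r-\omega^2=r(\delta-p)=(1-p)\Big(r-\frac{1-p}{\theta^2}\Big).\tag{27}$$

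*Dependence on $\rho$ at fixed $r$.* Equation (4) reads $1-r=(1-\rho)\,\mathsf E(1-Z^2/\theta^2)_+$. So $\theta$ increases strictly with $\rho$, and
$$1-p=\frac{1-r}{1-\mathsf E[Z^2/\theta^2\mid|Z|<\theta]}.$$
The conditional density of $Z/\theta$ is proportional to $e^{-\theta^2x^2/2}$ on $[-1,1]$. Its second moment decreases strictly in $\theta$, and hence so does $1-p$. By (5) and (27), the quantities $p$, $\delta$ and $b/(1-p)$ all increase strictly with $\rho$.

For (i), $\Psi(\kappa\rho)$ is the minimum of a continuous function over the interval $[\kappa\max_t\rho_t,1]$, so it is continuous in $\kappa$. Its upper limit as $\kappa\to0$ is at most $T\delta(0,r)$ for every $r$, and is therefore zero.

For (ii), note that $\rho\ne0$ because $\Psi(0)=0$. At the left endpoint, the sum in (6) exceeds $1\ge\mu$, since one term equals $1$ and the others are positive. Near $r=1$ the sum is increasing, by (26). It is therefore minimized at an interior point $r$. Put $p_t=p(\rho_t,r)$. Then (26) gives $\sum_tp_t=\sum_t\delta(\rho_t,r)=\mu$, and (27) gives $\sum_tb_t=0$. The remaining claims follow from the monotonicity in $\rho$. ∎

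### D. Proof of Proposition 1(b)

By Lemma 5(i), choose $\kappa\in(0,1)$ with $\Psi(\kappa\rho)=\mu$. Take $p_t$ and $b_t$ from Lemma 5(ii), applied to $\kappa\rho$.

Suppose first that all $W_t$ are positive definite. Take the ordering and weights of Lemma 3, and order the densities in the same way. By (24) and Lemma 5, $\rho_s<\rho_t$ implies $\nu_s\le\nu_t$. Also, $b_s<0<b_t$ implies $\rho_s<\rho_t$. Hence there is a level $\nu_0$ such that $(\nu_t-\nu_0)b_t\ge0$ for all $t$, and
$$\sum_t\nu_tb_t=\sum_t(\nu_t-\nu_0)b_t\ge0.\tag{28}$$
The largest weight, which equals $1$, is attained on a densest block. By (22),
$$\sum_t\nu_t\,b(\rho_t,p_t)\ge(1-\kappa)\big(\max_t\rho_t\big)\big(1-\max_tp_t\big)>0.$$
This bound does not depend on $B$. Lemma 4 gives (12), with constants that can be chosen common to the finitely many orderings.

Now let $B$ be arbitrary. Since $M\le n$, there are matrices $B^{(j)}\to B$ whose blocks all have rank $M$. Pass to a subsequence with a common ordering, and define $A^{(j)}$ with the same rotations as $A$. If $\operatorname{dist}(A^{\mathsf T}u,\partial\|x^0\|_1)<c\sqrt n$ for some $u$, the same holds for $A^{(j)}$ when $j$ is large. Fatou's lemma transfers the probability bound to $B$.

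Finally, let $\hat x$ solve BP or (2). The optimality conditions give a vector in $\operatorname{range}A^{\mathsf T}\cap\partial\|\hat x\|_1$. If $\hat x$ is zero or has the wrong sign on $k$ support entries, this vector is within $2\sqrt k$ of $\partial\|x^0\|_1$. By (12), $k\ge c^2n/4$. ∎

### E. Proof of Proposition 2

The claim about the $T$-orthogonal setup follows from Lemma 5(ii) and Proposition 1(a).

For the other claim, take $p_t,b_t$ from Lemma 5(ii), applied to $\rho$. Suppose first that all $W_t$ are positive definite, and use the ordering and weights of Lemma 3. Because $\rho$ is non-uniform, $b_t$ is positive on the densest blocks and negative on the sparsest ones. Let $b_*>0$ be the smaller of the two absolute values. The largest weight occurs on a densest block and the smallest weight $\nu_{\min}$ on a sparsest one. So (28) improves to
$$\sum_t\nu_tb_t\ge b_*(1-\nu_{\min}).\tag{29}$$

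Put $X_t=\mu\nu_tY^{-1/2}W_tY^{-1/2}$. Then $\operatorname{tr}X_t=M$ and $\sum_t(p_t/\mu)X_t=I$. The matrix
$$Y^{-1/2}Y_{st}Y^{-1/2}=I-\mu^{-1}(p_s-p_t)(X_s-X_t)$$
has positive eigenvalues $\lambda_i$ with mean one. By (24), the mean of $\lambda_i-1-\ln\lambda_i$ is at most $\ln(1/\nu_{\min})$. Since $\lambda-1-\ln\lambda\ge(\sqrt\lambda-1)^2$, the Cauchy–Schwarz inequality gives
$$\frac1M\sum_i|\lambda_i-1|\le2\sqrt{\ln(1/\nu_{\min})}.$$
This bounds $M^{-1}\|X_s-X_t\|_*$ whenever $p_s\ne p_t$. Two blocks with $p_s=p_t$ can be compared through a third block with a different value. As $I$ is an average of the $X_t$, the choice $L=\sqrt\mu\,Y^{-1/2}$ yields
$$\operatorname{Def}(B)\le C\sqrt{\ln(1/\nu_{\min})}+\nu_{\min}^{-1}-1.$$

Thus $\operatorname{Def}(B)\ge\varepsilon/2$ keeps $\nu_{\min}$ away from $1$. By (29), $\sum_t\nu_tb_t\ge2\beta$ for some $\beta>0$ independent of $B$ and $n$. By continuity of $b$, there is a $\kappa<1$ with $\sum_t\nu_tb(\kappa\rho_t,p_t)\ge\beta$ for all such weights. Lemma 4 now applies.

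For a general $B$ of rank $M$, approximate as in the previous subsection. This is legitimate because $\operatorname{Def}$ is continuous at such a $B$. Indeed, only matrices $L$ with $\operatorname{tr}(LBB^{\mathsf T}L^{\mathsf T})\le2TM$ matter in the infimum, and these stay bounded near $B$. ∎

## Appendix C: Analysis of the Noise Sensitivity

We prove Proposition 3. Divide $w$ and $z$ by $\sqrt n$, so that $w\sim\mathcal N(0,I_M/n)$ and $s_t=\|\hat z_t\|^2$.

Apply Lemma 2 to the length of the projection on $\mathcal C_t$. This gives $\|v_t\|_{E_t}^2\le(d_t+o(1))\|v_t\|^2$ for $v_t\in\mathcal C_t$. The polar cone $\mathcal C_t^\circ$ satisfies the same bound with $1-d_t$ in place of $d_t$. Hence, w.o.p., admissible pairs satisfy
$$\|q_t\|_{F_t}^2\ge\begin{cases}(1-d_t-o(1))\|q_t\|^2,&v_t\in\mathcal C_t,\\(d_t-o(1))\|q_t\|^2,&v_t\in\mathcal C_t^\circ.\end{cases}\tag{30}$$

### A. The Residual

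Fix a small $\epsilon>0$. We show that, with probability tending to one, either $\ker A\cap\mathcal C\ne\{0\}$ or
$$\|w-A\hat z\|^2\le\mu-D+3\epsilon.\tag{31}$$

First let $A'$ be generated by any matrix $B'$ with $M'=\lfloor(D-\epsilon)n\rfloor$ rows. We claim that w.o.p. $\ker A'\cap\mathcal C\ne\{0\}$. Trivial intersection is an open condition on $B'$. By Fatou's lemma, we may therefore assume that all blocks of $B'$ have full row rank.

Suppose that the intersection is trivial. If $A'\mathcal C=\mathbb R^{M'}$, then each $z\in\mathcal C$ has a $z'\in\mathcal C$ with $A'(z+z')=0$, so $z'=-z$. Then $\mathcal C$ is a subspace of dimension $M'$, which contradicts its statistical dimension for large $n$. So $A'\mathcal C$ is a proper convex cone, and $\operatorname{range}A'^{\mathsf T}$ contains a unit vector of $\mathcal C^\circ$.

To rule this out, take $p_t=d_t(D-\epsilon)/D$ and weights satisfying (23) for $B'$, with $D-\epsilon$ in place of $\mu$. Let $(v,q)$ be admissible with $v\in\mathcal C^\circ$ and $q\in\operatorname{range}B'^{\mathsf T}$. For $\tilde q_t=\sqrt{p_t\nu_t}\,q_t$, inequalities (9) and (30) give
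$$\Big(\frac D{D-\epsilon}-o(1)\Big)\|\tilde q\|^2\le(1+o(1))\|\tilde q\|^2.$$
Hence $q=0$, and Lemma 1 proves the claim.

We use the following case of [4, Theorem I]. If a convex cone in $\mathbb R^M$ has statistical dimension at most $M'-\epsilon n$, then a uniformly random subspace of codimension $M'$ meets it only at zero, with probability tending to one uniformly over such cones.

Apply the claim to $A'=\Gamma A$, where $\Gamma$ is an independent $M'\times M$ Gaussian matrix. If $\ker A\cap\mathcal C=\{0\}$, the cone $A\mathcal C$ is closed, and the claim says that it meets $\ker\Gamma$ non-trivially. Outside an event of vanishing probability, its statistical dimension therefore exceeds $M'-\epsilon n$. The conditional mean of $\operatorname{dist}^2(w,A\mathcal C)$ is then at most $(M-M')/n+\epsilon$. Gaussian concentration gives (31).

### B. The Trace Equations

Let $\gamma_0=\min_td_t/2$, and let $\gamma$ range over a fixed box $[\gamma_0,\gamma_1]^T$ with $\gamma_1\ge R/\min_t(1-d_t)$. Let $\tilde B$ have blocks $\sqrt{\gamma_t}B_t$, and define
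$$G=(I+\tilde B\tilde B^{\mathsf T})^{-1},\qquad P=(I+\tilde B^{\mathsf T}\tilde B)^{-1},\qquad q^0=\tilde B^{\mathsf T}Gw.$$
The normalized block traces of $P$ are $1-\tau_t$, with $\tau_t=\tau_t(\gamma)$ from (14). Since $P_{tt}\succeq(I+\gamma_tB_t^{\mathsf T}B_t)^{-1}$ and $\operatorname{tr}W_t\le n$, Jensen's inequality gives $\tau_t\le\gamma_t/(1+\gamma_t)$.

With probability tending to one, three estimates hold:

- $w^{\mathsf T}Gw=\mu-\sum_t\tau_t+o(1)$;
- (8) holds for $P$;
- $\|q_t^0\|_{F_t}=o(1)$ for all $t$, by Lemma 2.

They hold for all $\gamma$ in the box simultaneously. This follows from a finite net, because $\|G^{1/2}\tilde B\|\le1$ makes $G$, $P$ and $\tilde B^{\mathsf T}G$ Lipschitz in $\gamma$, uniformly in $B$.

For bounded $q$, put $\tilde q_t=q_t/\sqrt{\gamma_t}$. Completing the square gives
$$\|w-Bq\|^2+\|\tilde q\|^2=w^{\mathsf T}Gw+(\tilde q-q^0)^{\mathsf T}P^{-1}(\tilde q-q^0).$$
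Use the inequality $x^{\mathsf T}P^{-1}x\ge2\langle f,x\rangle-f^{\mathsf T}Pf$, with $f_t$ the projection of $\tilde q_t/(1-\tau_t)$ on $F_t$. The three estimates give
$$\|w-Bq\|^2+\sum_t\frac{\|q_t\|^2}{\gamma_t}\ge\mu-\sum_t\tau_t+\sum_t\frac{\|q_t\|_{F_t}^2}{\gamma_t(1-\tau_t)}-o(1).\tag{32}$$

Now let $(z,q)$ be admissible, with $z\in\mathcal C$, $\|z\|^2\le R$ and $\|w-Bq\|^2\le\mu-D+3\epsilon$. Choose
$$\gamma_t=\max\Big\{\gamma_0,\frac{\|z_t\|^2}{1-d_t}\Big\},\qquad\chi_t=\frac{\|z_t\|^2}{\gamma_t(1-d_t)}\le1.$$
Substituting (30) in (32) and rearranging yields
$$\sum_t(d_t-\tau_t)\Big[1-\chi_t\frac{1-d_t}{1-\tau_t}\Big]\le3\epsilon+o(1).$$
If $\chi_t=1$, the summand equals $(d_t-\tau_t)^2/(1-\tau_t)$. If $\chi_t<1$, then $\gamma_t=\gamma_0$ and $\tau_t\le d_t/2$, so the summand is at least that large. Therefore
$$\sum_t(d_t-\tau_t(\gamma))^2<4\epsilon.\tag{33}$$

Conditionally on $w$, apply Lemma 1 to the compact set of pairs with $\|q\|=\|z\|$ that meet the three constraints above and violate (33). Together with (31), this shows that (33) holds for every minimizer in the $R$-stable case, with probability tending to one. For small $\epsilon$, (33) excludes $\gamma_t=\gamma_0$. Hence $\gamma_t=s_t/(1-d_t)$, which proves (a).

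### C. The Bound and Its Attainment

The next trace argument is in the spirit of [17]. Let $\lambda_i,u_i$ be the non-zero eigenvalues and the corresponding orthonormal eigenvectors of $\sum_t\gamma_tW_t$. Put
$$a_{ti}=\frac{\gamma_t}{n}u_i^{\mathsf T}W_tu_i,\qquad\mu_t=\sum_i\frac{a_{ti}}{\lambda_i}.$$
Then $\sum_t\mu_t\le M/n\le\mu$, $\sum_ia_{ti}\le\gamma_t$, and $\tau_t=\sum_ia_{ti}/(1+\lambda_i)$. Jensen's inequality for the concave function $x/(1+x)$, at the points $x=1/\lambda_i$, gives
$$\frac1{\tau_t}\ge\frac1{\gamma_t}+\frac1{\mu_t}.$$
Since $\gamma_t\le\gamma_1$ and $\tau_t$ is arbitrarily close to $d_t$, we obtain $\mu_t>d_t$ and (15). Convexity of $x/(1-x)$ gives
$$\sum_t\frac{d_t}{1-d_t/\mu_t}\ge\frac{D}{1-D/\mu},$$
and (16) follows.

For (c), construct $\beta$ and $u$ as in Appendix A, with $d_t$ in place of $\delta_t$. For an admissible pair with $z\in\mathcal C$, (30) gives $\angle(q_t,f_t)\le\arcsin\sqrt{d_t}+o(1)$. By (20), $\angle(u,q_t)\le\pi/2-\beta$. Hence
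$$\Big\|\Pi\sum_tq_t\Big\|\ge(\sin\beta-o(1))\|z\|.$$
By Lemma 1, w.o.p. $\|Az\|\ge\frac12\sin\beta\,\|z\|$ on $\mathcal C$. Since $\|A\hat z\|\le\|w\|$, the problem is $R$-stable for a fixed $R$.

In this setup $W_t=(n/M)I$, so
$$\tau_t(\gamma)=\frac{\gamma_t}{1+(n/M)\sum_s\gamma_s},\qquad\text{that is,}\qquad\gamma_t=\frac{\tau_t}{1-(n/M)\sum_s\tau_s}.$$
Part (a) now gives (17). ∎

## Appendix D: Auxiliary Results on Haar Matrices

### A. Proof of Lemma 1

We use Gordon's inequality [6] in the following form (see also [7]). Let $G\in\mathbb R^{\ell\times m}$, $g\in\mathbb R^m$ and $h\in\mathbb R^\ell$ have independent standard Gaussian entries. For every compact set $\mathcal I$ of triples $(a,b,s)\in\mathbb R^m\times\mathbb R^\ell\times\mathbb R$,
$$\Pr\{\exists(a,b,s)\in\mathcal I:\|Ga-b\|\le s\}\le2\Pr\big\{\exists(a,b,s)\in\mathcal I:\big\|\|a\|h-b\big\|\le\langle g,a\rangle+s\big\}.\tag{34}$$
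This is the min-max comparison of the processes $u^{\mathsf T}Ga+\|a\|Z$ and $\|a\|\langle h,u\rangle-\langle g,a\rangle$ over unit vectors $u$. The factor two comes from restricting to $Z\le0$.

It suffices to treat one block. The general case follows by replacing one rotation at a time, conditioning on all other randomness. We may also assume that $n$ is large and that $\|v\|=\|q\|$ on $\Omega$.

Let $\ell=\lfloor\eta^3n/256\rfloor$. Split the rows of $O$ into groups $R_1,\dots,R_J$ of $\ell$ rows each, and a remainder of between $\eta n/4$ and $\eta n/2$ rows. The number $J$ is bounded in terms of $\eta$. Let $q^{(i)}$ be the coordinates of $q$ in group $i$.

For $1\le j\le J+1$, consider the following experiment. The rows of $R_1,\dots,R_{j-1}$ and the vectors $e_j,\dots,e_J$ form a uniformly random orthonormal system in $\mathbb R^n$. The vectors $f_j,\dots,f_J$ are independent uniform unit vectors in $\mathbb R^\ell$. Let $\mathcal E_j$ be the event that some $(v,q)\in\Omega$ satisfies
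$$R_iv=q^{(i)}\quad(i<j),\qquad\langle e_i,v\rangle^2+\langle f_i,q^{(i)}\rangle^2\ge(1-\eta)\|q^{(i)}\|^2\quad(j\le i\le J).$$
The probability to be bounded is at most $\Pr\mathcal E_{J+1}$. We claim that
$$\Pr\mathcal E_{j+1}\le2\Pr\mathcal E_j+Ce^{-cn}.\tag{35}$$

Condition on $R_i$ for $i<j$ and on $e_i,f_i$ for $i>j$. Their constraints define a compact subset $\Omega'$ of $\Omega$. Let $H$ be the orthogonal complement of the conditioned vectors in $\mathbb R^n$. Its dimension $m$ is at least $\eta n/4$.

We can write $R_j=(GG^{\mathsf T})^{-1/2}G$, where $G$ has $\ell$ independent standard Gaussian rows in $H$. Put $\kappa=\eta/4$. Since $\sqrt{\ell/m}\le\kappa/2$, the singular values of $G/\sqrt m$ lie in $[1-\kappa,1+\kappa]$ w.o.p. [20]. On this event, $R_jv=q^{(j)}$ implies
$$\|Gv-\sqrt m\,q^{(j)}\|\le\kappa\sqrt m\,\|q^{(j)}\|.$$
By (34), at the cost of a factor two we may replace this constraint on $\Omega'$ by
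$$\big\|\|v\|_H\,h-\sqrt m\,q^{(j)}\big\|\le\langle g,v\rangle+\kappa\sqrt m\,\|q^{(j)}\|,$$
where $g$ is standard Gaussian in $H$.

Set $e_j=g/\|g\|$ and $f_j=h/\|h\|$. These have the conditional law required in $\mathcal E_j$. W.o.p. $\|g\|\le(1+\kappa)\sqrt m$, and then
$$\operatorname{dist}(q^{(j)},\mathbb Rf_j)\le(1+\kappa)|\langle e_j,v\rangle|+\kappa\|q^{(j)}\|.$$
By Pythagoras' theorem and the triangle inequality,
$$(1-\kappa)\|q^{(j)}\|\le(1+\kappa)\sqrt{\langle e_j,v\rangle^2+\langle f_j,q^{(j)}\rangle^2}.$$
Since $(1-\kappa)^2/(1+\kappa)^2\ge1-\eta$, this proves (35).

Iterate (35) down to $\mathcal E_1$. Let $E_0$ be the span of the $e_i$. Let $F_0$ be spanned by the $f_i$, each placed in its own coordinate group, and by the remainder coordinates. On $\mathcal E_1$, summing over the groups gives
$$\|v\|_{E_0}^2+\|q\|_{F_0}^2\ge(1-\eta)\|q\|^2.$$
The two subspaces are independent and have dimension at most $\lfloor\eta n\rfloor$, and $E_0$ is uniform.

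To make the second subspace uniform, take an independent Haar matrix $V$. Apply the argument to $V^{\mathsf T}O$ and to the set $\{(v,V^{\mathsf T}q):(v,q)\in\Omega\}$. This replaces $F_0$ by $VF_0$. Enlarging both subspaces at random to dimension $\lfloor\eta n\rfloor$ completes the proof. ∎

### B. Proof of Lemma 2

Realize $E_t$ as the range of an $n\times\lfloor\eta n\rfloor$ matrix $G_t$ with independent $\mathcal N(0,1/n)$ entries. Let $Q_t$ be the isometry in its polar decomposition. W.o.p. $\|G_t-Q_t\|\le2\sqrt\eta$.

For fixed $a_t$ in the unit ball, $(G_ta_t)_t$ has the law of $(\|a_t\|g_t)_t$. By Gaussian concentration, $\varphi((G_ta_t)_t)$ differs from its mean by more than $s$ with probability at most $2e^{-ns^2/2}$.

The product of $\eta$-nets of the $T$ balls has at most $(3/\eta)^{T\eta n}$ points. Take $s^2=4T\eta\ln(3/\eta)$ and a union bound. On the event above, the function and its mean are both $O(1)$-Lipschitz in $(a_t)_t$, so the estimate extends from the net to all points. Finally, write $e_t=Q_ta_t$ and use $\|G_t-Q_t\|\le2\sqrt\eta$. ∎
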